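\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,geometry,natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\med}{\mathrm{med}}
\newcommand{\setH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Limits of Nonparametric Classification via Radial Distances\\ with an Application to Brownian Price Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel smoothers, $k$-nearest neighbor ($k$-NN) rules and local radial regression (LRR) are \emph{radial}: they use a training covariate only through its distance to the query. We prove lower bounds for all radial rules, linear or not, even when the covariate distribution is known. Let the covariate be Brownian motion in $L^2[0,1]$ and let $\eps>0$. We construct noisy labels that one of two known complementary half-spaces predicts with error at most $\eps$, so that a single full observation gives error at most $2\eps$. Yet every radial rule has error at least $1/2-\eps$ on average over these label distributions, at every sample size. The same holds for i.i.d.\ principal component scores with a regular density and polynomially decaying eigenvalues. For the standard Gaussian or the uniform cube in $\mathbb{R}^d$, radial rules need exponentially many observations in $d$ for this task. For Gaussian covariates with log-convex eigenvalues $\lambda_j$, we locate the threshold up to a constant in the exponent: a radial rule that is consistent for all labels exists if $\lambda_j\le\exp(-Cj/\log j)$ infinitely often, and none exists if $\lambda_j\ge\exp(-cj/\log j)$ eventually. The consistent rule averages kernel smoothers over many scales, and it works for some Gaussian measures that violate the Lebesgue density theorem.
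\end{abstract}

\textbf{Keywords:} Nonparametric classification, Radial distance, Functional data, Lower bound

\section{Introduction}\label{sec:intro}

Many classifiers look at the training data from the position of the query. They record how far each observation is and which label it carries, and they ignore its direction. The $k$-NN rule and the kernel smoother are of this kind. So are their bias-corrected versions: weighted $k$-NN \citep{samworth}, multiscale $k$-NN \citep[MS-$k$-NN;][]{okuno}, and the local radial regression and local radial logistic regression \citep[LRR and LRLR;][]{cao}. We call all such rules \emph{radial}.

\citet{cao} put forward the principle behind these methods: to predict at the query, it should be enough to model the label as a function of the distance, and this smaller model should need fewer observations. They prove that LRR attains the optimal pointwise rate under smoothness conditions in a fixed dimension, and they apply LRLR to paths of stock prices. This raises two questions. For path-valued covariates, is there a radial rule that can learn every label distribution? In $\mathbb{R}^d$, how many observations can it cost to ignore the directions?

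Averages over small balls are known to fail in infinite dimensions, even for Gaussian measures \citep{preiss81,cerou,wang}. This does not answer the first question. A radial rule can estimate the label probability at every distance, then extrapolate with signed weights or process the curve in any nonlinear way. Removing the bias of ball averages in this manner is the very purpose of LRR. As Table~\ref{tab:regimes} shows, the limit of ball averages and the limit of radial rules are indeed different.

\begin{table}[!ht]
\centering
\caption{Gaussian covariates with eigenvalues $\lambda_j$ (for large $j$). The middle column is due to \citet{wang}.}\label{tab:regimes}
\begin{tabular}{lcc}
Eigenvalues & Density theorem & Radial rule consistent for all labels\\
\midrule
$e^{-j}$ & holds & exists\\
$\exp\{-j/(\log j)^a\}$, $0<a<1$ & fails & exists (Theorem~\ref{theo:upper})\\
$\exp\{-j/(\log j)^a\}$, $a>1$ & fails & does not exist (Corollary~\ref{coro:threshold})\\
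$j^{-a}$, $a>1$ & fails & does not exist (Theorem~\ref{theo:infinite})
\end{tabular}
\end{table}

Our contributions are as follows. The lower bounds concern the Hilbert-space distance, i.i.d.\ principal component scores with a regular density, and worst-case noisy labels.

\begin{itemize}
\item (\textbf{Impossibility}) Suppose that the number of eigenvalues in the $k$-th dyadic interval is eventually at least a large multiple of $\log k$. Theorem~\ref{theo:infinite} shows that radial rules cannot tell which side of a known hyperplane mostly carries the label $1$, whatever the sample size. This covers Brownian motion.

\item (\textbf{Sample size}) For covariates in $\mathbb{R}^d$ with equal variances, Theorem~\ref{theo:finite} shows that the same task needs $e^{\Omega(d)}$ observations. One observation suffices if its covariate may be used.

\item (\textbf{Threshold}) For Gaussian covariates with fast-decaying eigenvalues, Theorem~\ref{theo:upper} gives a multiscale radial rule that is consistent for all labels. For log-convex eigenvalues, the lower and upper bounds meet at $\lambda_j=\exp\{-\Theta(j/\log j)\}$ (Corollary~\ref{coro:threshold}).
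\end{itemize}

\paragraph{Organization of this paper:}
Section~\ref{sec:background} gives the setting and reviews earlier work. Section~\ref{sec:main} states the results, Section~\ref{sec:application} applies them to price paths, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{app:proofs}.

\section{Background}\label{sec:background}

\subsection{Problem Setting}

The covariate takes values in a real separable Hilbert space and has the expansion
\begin{equation}\label{eq:KL}
X=\bar x+\sum_{j=1}^{d}\sqrt{\lambda_j}\,Z_je_j,\qquad \lambda_1\ge\lambda_2\ge\cdots>0,\qquad \tr:=\sum_j\lambda_j<\infty .
\end{equation}
Here $d\le\infty$, the $e_j$ are orthonormal, and the $Z_j$ are the standardized \emph{scores}. The label $Y\in\{0,1\}$ has conditional probability $\eta(X)=\Prob(Y=1\mid X)$, where $\eta$ is measurable. The observations $(X_i,Y_i)$, $i\le n$, and the test pair $(X_*,Y_*)$ are independent copies of $(X,Y)$. A classifier $\hat g_n$ has error $\Err_n(\eta):=\Prob(\hat g_n\ne Y_*)$. For a fixed distribution of $X$, a rule $(\hat g_n)_{n\ge1}$ is \emph{consistent for all labels} if $\Err_n(\eta)\to\E\min\{\eta(X),1-\eta(X)\}$ for every $\eta$.

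\subsection{Notation}

We write $[K]=\{1,\dots,K\}$ and $r_i=\|X_i-X_*\|$. The total variation distance is $\TV$, logarithms are natural, and $\lfloor\cdot\rfloor$ is the usual floor function. The number of eigenvalues at scale $k$ is
\[
d_k:=\#\{j:2^{-k-1}<\lambda_j\le2^{-k}\}.
\]
We identify a point with its sequence of scores. The letter $Z$ denotes the scores of a training point and $U$ those of the query.

\subsection{Radial Rules}

A rule is \emph{radial} if $\hat g_n$ is a measurable function of
\[
X_*,\qquad (r_1,Y_1),\ \dots,\ (r_n,Y_n),
\]
and possibly of independent random numbers. It may depend on the distribution of $X$ in any way, and it sees the whole query. The class contains $k$-NN, kernel smoothers, MS-$k$-NN, LRR and LRLR, with any weight, loss and regression function. Their hyper-parameters may be chosen from the data displayed above. Cross-validation uses distances \emph{between} training points, so a rule tuned in that way need not be radial.

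\subsection{Existing Results}

In $\mathbb{R}^d$, $k$-NN is consistent for every distribution \citep{stone}. Among complete separable metric spaces, this characterizes those of $\sigma$-finite Nagata dimension \citep{cerou,collins,pestov}. Rules that use more than the distances to the query can be consistent in every separable metric space \citep{hanneke,gyorfiweiss}.

For Gaussian measures, \citet{preiss81} and \citet{prt} constructed counterexamples to the Lebesgue density theorem. The closest result to ours is due to \citet[Theorem~E]{wang}: for a nondegenerate centered Gaussian measure on a Hilbert space, the density theorem holds for all Borel sets if and only if $\sup_kd_k<\infty$. These results concern averages over balls.

We know of two obstructions that apply to all distance-based methods. \citet{davies} constructed a metric space with two different probability measures that agree on all balls. This cannot happen in a separable Banach space \citep{pt}, so our argument has to use the fact that a radial rule looks from only one center. \citet{cattaneo} give a minimax lower bound for distance-based estimators in the plane; it concerns the rate of convergence along an irregular boundary.

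\section{Limits of Radial Classification}\label{sec:main}

\subsection{Lower Bounds for All Radial Rules}

We assume the following conditions on the scores in \eqref{eq:KL}.
\begin{enumerate}[{(C-1)}]
\item The $Z_j$ are i.i.d.\ with mean $0$, variance $1$ and a finite fourth moment.
\item They have a density $\rho$ that is positive and continuous on an open interval $I$, is zero outside $I$, and is twice continuously differentiable on some open subinterval $I_0$.
\end{enumerate}

\begin{ex}\label{ex:conditions}
Gaussian, uniform and Laplace scores satisfy (C-1) and (C-2). Thus the conditions cover all Gaussian measures and the uniform distribution on a cube.
\end{ex}

Let $\med$ be the median of $\rho$. Consider the two complementary half-space classifiers
\[
g_{j,+}(X):=\one(Z_j>\med),\qquad g_{j,-}(X):=1-g_{j,+}(X),
\]
and the label probabilities for which one of them is accurate:
\[
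\setH_j(\eps):=\Bigl\{\eta:\ \min_{\sigma\in\{+,-\}}\Prob(g_{j,\sigma}(X)\ne Y)\le\eps\Bigr\}.
\]
The learner knows $j$ and needs only the sign $\sigma$. Choosing the sign for which $g_{j,\sigma}(X_1)=Y_1$ gives error at most $2\eps$ on all of $\setH_j(\eps)$, from one observation.

\begin{theorem}\label{theo:infinite}
Assume (C-1) and (C-2), and let $0<\eps<1/2$. There is $c=c(\rho,\eps)>0$ with the following property. If $d=\infty$ and
\begin{equation}\label{eq:series}
\sum_{k\ge1}\exp(-c\,d_k)<\infty,
\end{equation}
then for every sufficiently large $j$ there is a prior $\pi$ on $\setH_j(\eps)$ such that
\[
\int\Err_n(\eta)\,\pi(\mathrm{d}\eta)\ge\frac12-\eps\qquad\text{for every $n$ and every radial rule.}
\]
Consequently, for every radial rule there is a fixed $\eta\in\setH_j(\eps)$ with $\limsup_n\Err_n(\eta)\ge1/2-\eps$. If \eqref{eq:series} holds for some $\eps<1/4$, then no radial rule is consistent for all labels.
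\end{theorem}

If $\lambda_j\sim Aj^{-a}$ with $A>0$ and $a>1$, then $d_k$ grows geometrically, and \eqref{eq:series} holds for every $\eps$. The prior does not depend on $n$ or on the rule. The same construction gives a finite-sample bound.

\begin{theorem}\label{theo:finite}
Assume (C-1) and (C-2), let $0<\eps<1/2$, and let $c$ be as in Theorem~\ref{theo:infinite}. Suppose that $d'$ of the eigenvalues, including $\lambda_j$, lie in an interval $[\ell/2,\ell]$. Then every radial rule satisfies
\[
\sup_{\eta\in\setH_j(\eps)}\Err_n(\eta)\ge\frac12-\eps-n\exp(-c\,d')\qquad(n\ge1).
\]
\end{theorem}

See Appendix~\ref{app:lower} for the proofs. For the standard Gaussian or the uniform cube in $\mathbb{R}^d$ we have $d'=d$. With $\eps=0.1$, one full observation gives error at most $0.2$, whereas a radial rule needs $n\ge0.1\,e^{cd}$ to guarantee error $0.3$.

\subsection{Relation to LRR and Hubness}

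Theorems~\ref{theo:infinite} and~\ref{theo:finite} do not conflict with the rate proved by \citet{cao}, which fixes the dimension and assumes smoothness. Our label probabilities are not assumed to be continuous. The theorems show that reducing each covariate to one distance can destroy information that no choice of regression function restores.

Here is the intuition for Gaussian scores. Weight the training points by $\exp(-tr_i^2/2)$. Given the query, the $j$-th score of a weighted point has the distribution
\begin{equation}\label{eq:tilt}
\mathcal{N}(a_jU_j,\,1-a_j),\qquad a_j:=\frac{t\lambda_j}{1+t\lambda_j}.
\end{equation}
Its unconditional variance is $1-a_j(1-a_j)$. So the neighbors have unusually small scores wherever $t\lambda_j\approx1$, which is a form of hubness \citep{radovanovic}. This shrinkage is what defeats ball averages. To defeat every rule we need exact identities, because a large sample reveals any discrepancy. We show that the effect of the sign $\sigma$ on the law of $(r_i,Y_i)$ can be reproduced by a uniformly small change of $\eta$. This change depends on the query, but one Gaussian prior can hide it for most queries.

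The density condition cannot simply be dropped. Let $X$ be uniform on $\{-1,1\}^d$, a set on which all points are equally central, and take $\med=0$. Then $\la X_i,X_*\ra=d-r_i^2/2$, so $n^{-1}\sum_i(2Y_i-1)\la X_i,X_*\ra$ is a radial statistic. For $\eta\in\setH_j(\eps)$ we have $\E(2\eta(X)-1-\sigma Z_j)^2\le4\eps$ for the correct $\sigma$. By Bessel's inequality, the statistic estimates $\sigma U_j$ with mean squared error at most $4\eps+d/n$. Its sign therefore has classification error at most $5\eps+d/n$.

\subsection{Multiscale Averaging and the Threshold}

When there are few eigenvalues per scale, the shrinkage at distant scales is nearly independent, and averaging removes its effect. For a finite set $S$ of positive integers, define
\[
\hat\eta_{n,S}(X_*):=\frac1{|S|}\sum_{k\in S}\frac{\sum_{i=1}^nY_i\exp(-e^kr_i^2/2)}{\sum_{i=1}^n\exp(-e^kr_i^2/2)} .
\]
Put $K_n:=\max\{1,\lfloor\frac12\log\log n\rfloor\}$ for $n\ge2$, and
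\[
\Lambda_j:=\frac{\log j}{j}\,\log\frac1{\lambda_j}.
\]

\begin{theorem}\label{theo:upper}
Let the scores be i.i.d.\ standard normal and let $d=\infty$. In each of the following cases, $\E|\hat\eta_{n,S_n}(X_*)-\eta(X_*)|\to0$ for every $\eta$. Hence the radial rule $\one(\hat\eta_{n,S_n}\ge1/2)$ is consistent for all labels.
\begin{enumerate}[(i)]
\item $\Lambda_j\to\infty$, and $S_n=[K_n]$.
\item $\limsup_j\Lambda_j>3$, and $S_n\subset[K_n]$ is a suitable set that depends only on the eigenvalues.
\end{enumerate}
\end{theorem}

The rule in (i) uses no knowledge of the distribution. See Appendix~\ref{app:upper} for the proof. Together with Theorem~\ref{theo:infinite}, this gives the threshold.

\begin{coro}\label{coro:threshold}
There is an absolute constant $c_0>0$ with the following property. Let the scores be i.i.d.\ standard normal, let $d=\infty$, and suppose that $\lambda_{j+1}/\lambda_j$ is eventually nondecreasing. Then a radial rule that is consistent for all labels exists if $\limsup_j\Lambda_j>3$, and does not exist if $\limsup_j\Lambda_j<c_0$.
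\end{coro}

The proof is in Appendix~\ref{app:threshold}.

\section{Application to Brownian Price Paths}\label{sec:application}

In the Black--Scholes model, the logarithm of a price divided by its initial value is a Brownian motion with drift and volatility $\nu>0$. Take this path as the covariate in $L^2[0,1]$. Its scores are standard normal and $\lambda_j=\nu^2\pi^{-2}(j-1/2)^{-2}$. Theorem~\ref{theo:infinite} applies for every $\eps$. Thus each radial rule has error at least $1/2-\eps-o(1)$, along infinitely many sample sizes, for some label that a linear functional of the path predicts with error at most $\eps$.

Suppose instead that the log-price is recorded at $d$ equally spaced times. Up to a common factor, the covariance matrix is $(\min\{i,i'\})_{i,i'\le d}$, with eigenvalues
\[
\Bigl\{4\sin^2\frac{(2j-1)\pi}{4d+2}\Bigr\}^{-1},\qquad j\in[d].
\]
The smallest $\lfloor d/2\rfloor$ of them lie in $[1/4,1/2]$. For these components, Theorem~\ref{theo:finite} gives a sample size that is exponential in the number of recorded prices.

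These statements concern specially constructed labels and the Hilbert-space distance. They do not cover the dynamic time warping distance in the experiments of \citet{cao}. Our constant $c$ is also too small to be informative for one month of daily prices.

\section{Conclusion}\label{sec:conclusion}

For Brownian covariates, and more generally under (C-1), (C-2) and \eqref{eq:series}, the distances to the query can fail to reveal which of two known half-spaces predicts the label. In $\mathbb{R}^d$ with equal variances, the same task needs exponentially many observations. For Gaussian covariates with log-convex eigenvalues, radial learning of all labels becomes possible at the decay $\exp\{-\Theta(j/\log j)\}$. We have not determined the constant in this threshold, or the answer for spectra with irregular gaps. We also leave open whether Theorem~\ref{theo:infinite} holds for noiseless labels or for dynamic time warping.

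\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorems~\ref{theo:infinite} and~\ref{theo:finite}}\label{app:lower}

The proof combines four classical tools: integration by parts \citep{stein}, error reduction by voting \citep{vonneumann}, the Kahane--Salem--Zygmund bound for random multilinear forms \citep{kahane}, and testing between two mixtures \citep{tsybakov}. Two supporting propositions are proved in Appendix~\ref{app:support}.

Put $\eps_0:=\eps/8$. Let $M$ be a large integer and $\delta:=M^{-1/3}$. The letter $C$ denotes constants that depend only on $\rho$ and $\eps$ and may change from line to line. ``For large $M$'' means above a bound that depends only on $\rho$ and $\eps$.

A \emph{chain} of length $K\le\infty$ consists of disjoint finite index sets $J_k$, levels $\ell_k>0$ and integers $m_k\ge2$, for $1\le k\le K$, such that
\begin{gather*}
\lambda_i\in[\ell_k/2,\ell_k]\quad(i\in J_k),\qquad |J_k|\ge4Mm_k,\\
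\frac{\ell_{k+1}}{\ell_k},\ \frac{m_{k+1}}{m_k}\in[1/2,2],\qquad m_1=2,\qquad \sum_k2^{-m_k}\le1 .
\end{gather*}
Steps 1--4 prove the following for large $M$. For every chain and every $j\in J_1$, there is a prior $\pi$ on $\setH_j(\eps)$ such that
\begin{equation}\label{eq:master}
\int\Err_n(\eta)\,\pi(\mathrm{d}\eta)\ge\frac12-\eps-ne^{-m_L}
\end{equation}
for every $n$, every radial rule and every finite $L\le K$. Step 5 constructs the chains.

\paragraph{Step 1: An exchange identity.}
Let $u$ be the scores of a query, so that $\sum_i\lambda_iu_i^2<\infty$, and put $\Delta_u(z):=\sum_i\lambda_i(z_i-u_i)^2$. A \emph{kernel} is a measurable function $f(u,z)$ that is bounded in $z$ for each $u$. For $t>0$, let
\[
\la f\ra:=\frac{\E[f(u,Z)e^{-t\Delta_u(Z)/2}]}{\E[e^{-t\Delta_u(Z)/2}]} .
\]
Write $f\equiv f'$ if $\la f\ra=\la f'\ra$ for all $u$ and $t$. A finite signed measure is determined by its Laplace transform, so $f\equiv f'$ implies
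\begin{equation}\label{eq:invisible}
\E[f(u,Z)\one(\Delta_u(Z)\in B)]=\E[f'(u,Z)\one(\Delta_u(Z)\in B)]
\end{equation}
for all $u$ and all Borel sets $B$.

The weighted measure is a product measure. Hence $\la ff'\ra=\la f\ra\la f'\ra$ when $f$ and $f'$ involve disjoint sets of coordinates of $z$. Also, let $\Phi(z)$ be bounded, uniformly Lipschitz in $z_i$, and zero for $z_i$ outside a compact subset of $I$. Integration by parts in $z_i$ gives
\begin{equation}\label{eq:ibp}
\Bigl\la\frac{\partial_i\Phi}{\rho(z_i)}\Bigr\ra=t\lambda_i\Bigl\la\frac{(z_i-u_i)\Phi}{\rho(z_i)}\Bigr\ra .
\end{equation}

A \emph{cell} of level $\ell$ is a set of $M$ indices whose eigenvalues lie in $[\ell/2,\ell]$. Each cell $\mathsf c$ will have a \emph{dictionary}: a finite list of functions $\beta_{\mathsf c,1},\beta_{\mathsf c,2},\ldots$ of its $z$-coordinates, each bounded by $1$ in absolute value. Consider a kernel on finitely many disjoint cells, written as
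\begin{equation}\label{eq:form}
\sum_\alpha a_\alpha(u)\prod_{\mathsf c}\beta_{\mathsf c,\alpha_{\mathsf c}}(z),
\end{equation}
where $a_\alpha$ involves only the $u$-coordinates of these cells. The \emph{weight} of this representation is $\sum_\alpha\{\E a_\alpha(U)^2\}^{1/2}$. Weights are subadditive. By independence, they multiply over disjoint sets of cells.

For large $M$, Proposition~\ref{prop:cell} attaches to each cell three functions $\chi,V,W$ of $z$ and three kernels $P,R$ and $N=\chi-P$. They involve only the coordinates of the cell and have the following properties.
\begin{enumerate}[{(P-1)}]
\item $0\le\chi\le1$, $\E(1-\chi(Z))\le C\delta$, and $\E|P(U,Z)|\le\delta$.
\item $\la P\ra=t\ell\la R\ra$ and $\la N\ra=\la W\ra+\la V\ra/(t\ell)$.
\item There is a dictionary of size at most $7M$ in which $1-\chi$, $P$, $N$ and $R$ have weight at most $C$. Each of $V$ and $W$ is $C\delta$ times one element of this dictionary.
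\end{enumerate}

We also treat $\{j\}$ as a special cell $\circ$ of level $\ell_1$. Let $q_-$ and $q_+$ be the quantiles of $\rho$ of orders $\eps_0$ and $1-\eps_0$, and put
\[
h(x):=\operatorname{sgn}(x-\med)\one(q_-\le x\le q_+),\qquad H(x):=\int_{-\infty}^xh\rho .
\]
The function $H$ is Lipschitz and is supported in $[q_-,q_+]\subset I$. Define
\[
P_\circ:=h(z_j),\qquad R_\circ:=\frac{\lambda_j}{\ell_1}(z_j-u_j)\frac{H(z_j)}{\rho(z_j)} .
\]
Then $\la P_\circ\ra=t\ell_1\la R_\circ\ra$ by \eqref{eq:ibp}. Both kernels have weight at most $C$ in the dictionary formed by $h$, $H/\rho$ and $z_jH/\rho$, rescaled to be bounded by $1$.

Let $\mathsf c$ and $\mathsf c'$ be disjoint cells with $\mathsf c'\ne\circ$. When we multiply the two identities in (P-2), the parameter $t$ cancels:
\begin{equation}\label{eq:exchange}
P_{\mathsf c}N_{\mathsf c'}\equiv P_{\mathsf c}W_{\mathsf c'}+\frac{\ell_{\mathsf c}}{\ell_{\mathsf c'}}R_{\mathsf c}V_{\mathsf c'} .
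\end{equation}
If $\ell_{\mathsf c}/\ell_{\mathsf c'}\le2$, the right-hand side has weight at most $C\delta$. By multiplicativity, we may apply \eqref{eq:exchange} to any number of disjoint pairs within a product over distinct cells.

\paragraph{Step 2: A telescoping decomposition of the signal.}
Choose $3m_k$ disjoint cells of level $\ell_k$ in each $J_k$, and one further cell of level $\ell_1$ in $J_1$, called cell $0$. All of them avoid $j$. This is possible because $|J_k|\ge4Mm_k$ and $m_1=2$.

For the $3m_k$ cells of $J_k$, expand
\[
1=\prod_{\mathsf c}\{(1-\chi_{\mathsf c})+P_{\mathsf c}+N_{\mathsf c}\}
\]
into $3^{3m_k}$ products. One may think of the three terms as an abstention, a yes vote and a no vote, although $P$ and $N$ can be negative. Keep the products with at most $m_k$ factors of type $1-\chi$. Let $F_k$ be the sum of the kept products with at least $m_k$ factors of type $P$, and let $G_k$ be the sum of the other kept products. Each product in $G_k$ has at least $m_k$ factors of type $N$. Since $P+N=\chi$,
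\[
b_k:=F_k+G_k=\sum_{|\mathcal S|\le m_k}\ \prod_{\mathsf c\in\mathcal S}(1-\chi_{\mathsf c})\prod_{\mathsf c\notin\mathcal S}\chi_{\mathsf c},
\]
where $\mathcal S$ runs over sets of these cells. Thus $b_k$ depends only on $z$. It is the probability of at most $m_k$ successes in independent trials with success probabilities $1-\chi_{\mathsf c}$. Hence $0\le b_k\le1$, and a union bound with (P-1) gives $\E(1-b_k)\le(C\delta)^{m_k}$.

Put $b:=\prod_kb_k$ and define the \emph{signal}
\[
s(z):=h(z_j)\,\chi_0(z)\,b(z)\in[-1,1].
\]
Since $\sum_k2^{-m_k}\le1$, for large $M$ we have
\begin{equation}\label{eq:signal}
1-\E|s(Z)|\le2\eps_0+C\delta+\sum_k(C\delta)^{m_k}\le\frac{3\eps}{4}.
\end{equation}

Let $b^{(k)}$ and $b^{(k,k+1)}$ be the product $b$ with the indicated factors omitted. Then $b=b^{(1)}G_1+b^{(1)}F_1$, and
\[
b^{(k)}F_k-b^{(k+1)}F_{k+1}=b^{(k,k+1)}(F_kG_{k+1}-G_kF_{k+1}).
\]
Together with $\chi_0=N_0+P_0$, this gives, for every finite $L\le K$,
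\begin{equation}\label{eq:telescope}
s=\sum_{k=-1}^{L-1}T_k+E_L,
\end{equation}
where
\begin{align*}
T_{-1}&:=P_\circ N_0\,b, & T_k&:=P_\circ P_0(F_kG_{k+1}-G_kF_{k+1})\,b^{(k,k+1)}\quad(1\le k<K),\\
T_0&:=P_\circ P_0G_1\,b^{(1)}, & E_L&:=P_\circ P_0F_L\,b^{(L)} .
\end{align*}
By (P-1), $\E|P|\le\delta$ and $\E|N|\le2$. Each product in $F_L$ has at least $m_L$ factors of type $P$, and the cells are independent. So for large $M$,
\begin{equation}\label{eq:remainder}
\E|E_L(U,Z)|\le3^{3m_L}2^{2m_L}\delta^{m_L}\le e^{-m_L}.
\end{equation}

\paragraph{Step 3: Evaluation of the terms in \eqref{eq:telescope}.}
Let the $\gamma_\alpha$ be i.i.d.\ standard normal. We say that a kernel $T$ has \emph{cost} at most $\tau$ if there is a finite sum with
\begin{equation}\label{eq:cost}
T\equiv\sum_\alpha A_\alpha(u)B_\alpha(z),\qquad
\E\sum_\alpha A_\alpha(U)^2\le\tau^2,\qquad
\E\sup_z\Bigl|\sum_\alpha\gamma_\alpha B_\alpha(z)\Bigr|\le\tau .
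\end{equation}
Consider a kernel \eqref{eq:form} of weight $w$ on $q$ cells, using at most $p$ dictionary elements from each. By Proposition~\ref{prop:multilinear}, its product with any function of $z$ bounded by $1$ has cost at most $\tau$, where $\tau^2=w\sqrt{2pq}$. We use this to bound the cost $\tau_k$ of each $T_k$.

\begin{itemize}
\item \textbf{The term $T_{-1}$.} By \eqref{eq:exchange}, $T_{-1}\equiv(P_\circ W_0+R_\circ V_0)b$. Here $w\le C\delta$, $q=2$ and $p\le3$. Hence $\tau_{-1}^2\le C\delta$.

\item \textbf{The term $T_0$.} Each product in $G_1$ has at least two factors of type $N$. Pair two of them with $P_\circ$ and $P_0$, and apply \eqref{eq:exchange}. Then $w\le C\delta^2$, $q=8$ and $p\le7M$. Hence $\tau_0^2\le C\delta^2M^{1/2}=C\delta^{1/2}$.

\item \textbf{The terms $T_k$ with $k\ge1$.} Put $m:=\min\{m_k,m_{k+1}\}\ge2$. The kernel $F_kG_{k+1}-G_kF_{k+1}$ is a signed sum of at most $2\cdot3^{9m}$ products. Each product contains $m$ disjoint pairs of a factor $P$ and a factor $N$, with level ratio at most $2$. Applying \eqref{eq:exchange} to these pairs gives $w\le(C\delta)^m$, with $q\le10m$ and $p\le7M$. Since $M^{1/2}=\delta^{-3/2}$ and $m-3/2\ge m/4$,
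\[
\tau_k^2\le(C\delta)^m(140\,mM)^{1/2}\le(C\delta^{1/4})^m .
\]
As $m\ge m_k/2$, we get $\tau_k\le(C\delta^{1/4})^{m_k/4}$ for large $M$.
\end{itemize}
Because $\sum_k2^{-m_k}\le1$, the sum of these bounds tends to zero as $M\to\infty$, uniformly over all chains. We now fix $M$ so large that all the preceding estimates hold and
\begin{equation}\label{eq:tau}
\tau:=\sum_{k\ge-1}\tau_k\le\frac{\eps\eps_0}{4}.
\end{equation}

\paragraph{Step 4: Construction of the prior.}
Fix a representation \eqref{eq:cost} of each $T_k$, with disjoint index sets $\mathcal A_k$. Let $\gamma=(\gamma_\alpha)$ be i.i.d.\ standard normal on their union, and put
\[
\Xi_\gamma(z):=\sum_k\sum_{\alpha\in\mathcal A_k}\gamma_\alpha B_\alpha(z),\qquad
\Omega:=\Bigl\{\gamma:\ \sum_k\sup_z\Bigl|\sum_{\alpha\in\mathcal A_k}\gamma_\alpha B_\alpha(z)\Bigr|\le\eps_0\Bigr\}.
\]
On $\Omega$ the series converges uniformly and $|\Xi_\gamma|\le\eps_0$. Markov's inequality gives $\Prob(\gamma\notin\Omega)\le\tau/\eps_0$. Let $\sigma$ be an independent uniform sign, and let $\pi$ be the law of
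\[
\eta_{\sigma,\gamma}:=\frac{1+f_{\sigma,\gamma}}2,\qquad
f_{\sigma,\gamma}:=(1-\eps_0)\sigma s+\one(\gamma\in\Omega)\,\Xi_\gamma\in[-1,1].
\]
We have $\operatorname{sgn}(z_j-\med)s(z)=|s(z)|$. So under every $\eta_{\sigma,\gamma}$, \eqref{eq:signal} gives
\begin{equation}\label{eq:halfspace}
\Prob(g_{j,\sigma}(X)\ne Y)\le\frac{1-(1-\eps_0)\E|s|+\eps_0}{2}\le\frac{3\eps}8+\eps_0=\frac\eps2 .
\end{equation}
In particular, $\eta_{\sigma,\gamma}\in\setH_j(\eps)$.

Fix $L$ and a query $u$. Let $A(u)$ be the finitely supported vector with entries $A_\alpha(u)$ for $\alpha\in\mathcal A_k$, $k<L$, and zeros elsewhere. Then $\E\|A(U)\|_2\le\tau$, and \eqref{eq:telescope} gives $s\equiv\Xi_{A(u)}+E_L$. Put
\[
\gamma':=\gamma+2(1-\eps_0)A(u).
\]
The laws of $\gamma$ and $\gamma'$ are Gaussian shifts of each other, so their total variation distance is at most $\|A(u)\|_2$. If $\gamma$ and $\gamma'$ both lie in $\Omega$, then
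\[
f_{+,\gamma}-f_{-,\gamma'}=2(1-\eps_0)\bigl(s-\Xi_{A(u)}\bigr).
\]
By \eqref{eq:invisible}, we may replace $s-\Xi_{A(u)}$ by $E_L(u,\cdot)$ when integrating over any event determined by $\Delta_u(Z)$. Therefore the laws of one pair $(r_i,Y_i)$ under $\eta_{+,\gamma}$ and $\eta_{-,\gamma'}$ are at total variation distance at most $\E|E_L(u,Z)|$. For $n$ pairs, this bound is multiplied by $n$.

Let $\Prob^u_\sigma$ be the law of $(r_i,Y_i)_{i\le n}$ given $u$ and $\sigma$, with $\gamma$ integrated out. Compare $\Prob^u_+$ with the mixture generated by $\eta_{-,\gamma'}$, and then compare that mixture with $\Prob^u_-$. This gives
\begin{align*}
\TV(\Prob^u_+,\Prob^u_-)
&\le n\,\E|E_L(u,Z)|+\Prob(\gamma\notin\Omega)+\Prob(\gamma'\notin\Omega)+\|A(u)\|_2\\
&\le n\,\E|E_L(u,Z)|+2\tau/\eps_0+2\|A(u)\|_2 .
\end{align*}
By \eqref{eq:remainder} and \eqref{eq:tau}, the average over the query is at most $ne^{-m_L}+\eps$.

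The query is independent of $\sigma$, and $g_{j,+}(X_*)\ne g_{j,-}(X_*)$. Predicting $g_{j,\sigma}(X_*)$ is therefore the same as testing $\Prob^u_+$ against $\Prob^u_-$. Hence every radial rule satisfies
\[
\Prob\bigl(\hat g_n\ne g_{j,\sigma}(X_*)\bigr)\ge\frac{1-ne^{-m_L}-\eps}{2}.
\]
Subtracting \eqref{eq:halfspace} proves \eqref{eq:master}.

\paragraph{Step 5: Choice of the chains.}
Put $c:=1/(32M)$.

For Theorem~\ref{theo:infinite}, condition \eqref{eq:series} implies $\sum_k2^{-\lfloor d_k/(4M)\rfloor}<\infty$. Let $k_0$ satisfy $2^{-k_0-1}<\lambda_j\le2^{-k_0}$. For $k\ge1$, put
\[
\ell_k:=2^{-(k_0+k-1)},\qquad J_k:=\{i:\ell_k/2<\lambda_i\le\ell_k\},\qquad \bar m_k:=\lfloor|J_k|/(4M)\rfloor .
\]
If $j$ is large, then $\sum_k2^{-\bar m_k}\le1/8$, and in particular $\bar m_k\ge3$ for all $k$. Define
\[
m_k:=\min\Bigl\{k+1,\ \min_{l\ge1}(\bar m_l+|k-l|)\Bigr\}.
\]
Then $m_1=2$, $2\le m_k\le\bar m_k$, $|m_{k+1}-m_k|\le1$ and $\sum_k2^{-m_k}\le1/2+3/8$. This is an infinite chain, and $m_k\to\infty$. Letting $L\to\infty$ in \eqref{eq:master} proves the first assertion. Fatou's lemma, applied to $1-\Err_n$, gives $\int\limsup_n\Err_n\,\mathrm{d}\pi\ge1/2-\eps$, and the second assertion follows. The last assertion holds because the Bayes error on $\setH_j(\eps)$ is at most $\eps$.

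For Theorem~\ref{theo:finite}, the bound is trivial if $d'<16M$, since then $e^{-cd'}>1/2$. Otherwise let $K\ge1$ be the largest integer with $8M2^K\le d'$. Take $m_k:=2^k$ and $\ell_k:=\ell$. Among the $d'$ indices, choose disjoint sets $J_1,\dots,J_K$ of sizes $4M2^k$, with $j\in J_1$. This is a chain with $m_K>d'/(16M)$, and \eqref{eq:master} with $L=K$ proves the theorem. \qed

\subsection{Supporting Propositions}\label{app:support}

\begin{prop}\label{prop:cell}
Assume (C-1) and (C-2). For large $M$, every cell has $\chi,V,W,P,R$ and $N=\chi-P$ satisfying (P-1)--(P-3).
\end{prop}

\begin{proof}
Fix a smooth function $\Psi$ with compact support in $I_0$ and $\int\Psi=-1$. For $r=0,1,2$, put $\psi_r:=\Psi^{(r)}/\rho$. These functions are twice continuously differentiable with compact support, and
\[
\E\psi_2(Z_i)=\int\Psi''=0,\qquad \E Z_i\psi_1(Z_i)=\int x\Psi'(x)\,\mathrm{d}x=1 .
\]
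All sums below run over the indices of the cell. The averages
\[
\bar v:=\frac1M\sum_i\frac{\ell}{\lambda_i}\psi_2(z_i),\qquad
\bar w:=\frac1M\sum_i\{1-z_i\psi_1(z_i)\}
\]
have mean zero and variance at most $C/M$. Fix a smooth function $\theta:\mathbb{R}\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$, and define
\[
\chi:=\theta(\bar v/\delta)\,\theta(\bar w/\delta).
\]
Chebyshev's inequality gives $\E(1-\chi)\le C/(M\delta^2)=C\delta$. The first two derivatives of $\bar v$ and $\bar w$ in $z_i$ are bounded by $C/M=C\delta^3$. Hence $|\partial_i\chi|+|\partial_i^2\chi|\le C\delta^2$, and uniformly in $z$,
\begin{equation}\label{eq:phi}
\phi_{i,r}:=\frac{\partial_i^r\{\chi\Psi(z_i)\}}{\rho(z_i)}=\chi\psi_r(z_i)+O(\delta^2)\qquad(r=0,1,2).
\end{equation}
These functions vanish unless $z_i$ lies in the support of $\Psi$. Define
\begin{align*}
P&:=\frac1M\sum_iu_i\phi_{i,1}, & R&:=\frac1M\sum_i\frac{\lambda_i}{\ell}u_i(z_i-u_i)\phi_{i,0},\\
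Q&:=\frac1M\sum_i(z_i-u_i)\phi_{i,1}, & V&:=\frac1M\sum_i\frac{\ell}{\lambda_i}\phi_{i,2}, & W&:=\chi-\frac1M\sum_iz_i\phi_{i,1}.
\end{align*}
Then $N=\chi-P=Q+W$. Formula \eqref{eq:ibp} with $\Phi=\chi\Psi(z_i)$ gives $\la P\ra=t\ell\la R\ra$. With $\Phi=\partial_i\{\chi\Psi(z_i)\}$ it gives $\la V\ra=t\ell\la Q\ra$. This proves (P-2).

The $U_i$ are uncorrelated, have mean zero, and are independent of $Z$. So $\E P^2\le C/M=C\delta^3$, which is at most $\delta^2$ for large $M$. This completes (P-1).

By \eqref{eq:phi}, $V=\chi\bar v+O(\delta^2)$ and $W=\chi\bar w+O(\delta^2)$. Since $|\bar v|,|\bar w|\le2\delta$ wherever $\chi\ne0$, we have $|V|,|W|\le C\delta$ everywhere. As the dictionary, take the $3M+4$ functions
\[
1,\quad\chi,\quad V/\delta,\quad W/\delta,\quad\phi_{i,0},\quad z_i\phi_{i,0},\quad\phi_{i,1},
\]
each divided by a constant $C$ that bounds them all. Property (P-3) follows from the definitions and from $\E U_i^4<\infty$.
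\end{proof}

\begin{prop}\label{prop:multilinear}
Let a kernel \eqref{eq:form} have weight $w$, involve $q$ cells, and use at most $p$ dictionary elements from each cell. Its product with a measurable function $b(z)\in[-1,1]$ has cost at most $(w\sqrt{2pq})^{1/2}$.
\end{prop}

\begin{proof}
Put $w_\alpha:=\{\E a_\alpha(U)^2\}^{1/2}$ and discard the terms with $w_\alpha=0$. (In our applications the $a_\alpha$ are polynomials, so these terms vanish identically.) With $\kappa:=(2pq)^{1/4}$, let
\[
A_\alpha:=\kappa w_\alpha^{-1/2}a_\alpha,\qquad
B_\alpha:=\kappa^{-1}w_\alpha^{1/2}\,b\prod_{\mathsf c}\beta_{\mathsf c,\alpha_{\mathsf c}} .
\]
Then $\E\sum_\alpha A_\alpha(U)^2=\kappa^2w$. Consider the random multilinear form
\[
(y_{\mathsf c})_{\mathsf c}\longmapsto\sum_\alpha\gamma_\alpha w_\alpha^{1/2}\prod_{\mathsf c}y_{\mathsf c,\alpha_{\mathsf c}},\qquad y_{\mathsf c}\in[-1,1]^p .
\]
Its maximum is attained at one of the $2^{pq}$ vertices. The maximum equals the maximal absolute value, because changing the sign of one $y_{\mathsf c}$ changes the sign of the form. At each vertex the form is centered normal with variance $w$. The expected maximum is therefore at most $(2w\log2^{pq})^{1/2}\le\kappa^2w^{1/2}$. Hence $\E\sup_z|\sum_\alpha\gamma_\alpha B_\alpha(z)|\le\kappa w^{1/2}$.
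\end{proof}

\subsection{Proof of Theorem~\ref{theo:upper}}\label{app:upper}

We follow the approximation argument of \citet{stone}. As in \citet{gyorfi}, we control it by an $L^2$ bound on the density of a selected neighbor. The point is that this bound can hold for a mixture of scales although it fails for single scales.

For $t=e^k$, define
\[
\kappa_k(x):=\E e^{-t\|X-x\|^2/2},\qquad
\mathcal T_kf(x):=\frac{\E[f(X)e^{-t\|X-x\|^2/2}]}{\kappa_k(x)},\qquad
\mathcal T_S:=\frac1{|S|}\sum_{k\in S}\mathcal T_k .
\]

\paragraph{Step 1: Evaluation of the sampling error.}
Fix the query $x$. Let $\xi_1$ and $\xi_0$ be the numerator and denominator of $\hat\eta_{n,\{k\}}(x)$, each divided by $n\kappa_k(x)$. Their means are $\mathcal T_k\eta(x)$ and $1$, and their variances are at most $1/(n\kappa_k(x))$. Since $0\le\xi_1\le\xi_0$, we have $|\xi_1/\xi_0-\xi_1|\le|1-\xi_0|$. Hence
\[
\E|\hat\eta_{n,\{k\}}(x)-\mathcal T_k\eta(x)|\le\min\{1,\,2(n\kappa_k(x))^{-1/2}\}.
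\]
Jensen's inequality gives $\kappa_k(x)\ge\exp\{-e^k(\|x-\bar x\|^2+\tr)/2\}$. For large $n$ and $k\le K_n$ we have $e^k\le\sqrt{\log n}$. By dominated convergence, $\E|\hat\eta_{n,S}(X_*)-\mathcal T_S\eta(X_*)|\to0$ uniformly over nonempty $S\subset[K_n]$.

\paragraph{Step 2: The density of a neighbor.}
Given $X_*$, draw $X'$ from the distribution that defines $\mathcal T_k$. By \eqref{eq:tilt}, the scores of $X'$ are unconditionally independent and centered normal, with variances $1-v_{ik}$, where
\[
v_{ik}:=\frac{e^k\lambda_i}{(1+e^k\lambda_i)^2}\le\min\{1/4,\,e^k\lambda_i\}.
\]
Since $\sum_iv_{ik}^2<\infty$, the finite-dimensional likelihood ratios form an $L^2$-bounded martingale. So $X'$ has a density $L_k$ relative to the law of $X$, and a Gaussian integral in each coordinate gives
\[
\E L_k(X)L_l(X)=\prod_i(1-v_{ik}v_{il})^{-1/2}\le\exp\Bigl(\sum_iv_{ik}v_{il}\Bigr).
\]

Fix $K\ge2$. Put $N_K:=\#\{i:\lambda_i>e^{-2K}\}$ and $\Gamma_{kl}:=\sum_{i\le N_K}v_{ik}v_{il}$ for $k,l\in[K]$. The remaining coordinates contribute at most $e^{2K}\sum_{i>N_K}\lambda_i^2\le\tr$ to the exponent. The function $y\mapsto e^y/(1+e^y)^2$ is unimodal, with integral $1$ and maximum $1/4$. Thus $\sum_kv_{ik}\le5/4$, and
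\[
\sum_k\Gamma_{kk}\le N_K/3,\qquad\sum_{k,l}\Gamma_{kl}\le2N_K .
\]
Let $S(K):=\{k\in[K]:k\ge\sqrt K,\ \Gamma_{kk}\le\frac12\log K\}$. By Markov's inequality,
\begin{equation}\label{eq:SK}
|S(K)|\ge K-\sqrt K-\frac{2N_K}{3\log K}.
\end{equation}
For $k,l\in S(K)$, the Cauchy--Schwarz inequality gives $\Gamma_{kl}\le\frac12\log K$, and so $e^{\Gamma_{kl}}\le1+\sqrt K\,\Gamma_{kl}$. Call $K$ \emph{good} if $N_K\le K\log K$. For large good $K$ we have $|S(K)|\ge K/4$, and the average $\bar L$ of the $L_k$ over $S(K)$ satisfies
\[
\E\bar L(X)^2\le e^{\tr}\Bigl(1+\frac{2\sqrt K\,N_K}{|S(K)|^2}\Bigr)\le e^{\tr}\Bigl(1+\frac{32\log K}{\sqrt K}\Bigr)\le2e^{\tr}.
\]

\paragraph{Step 3: Evaluation of the bias.}
For large good $K$ and square-integrable $f$, Step 2 gives
\[
\E|\mathcal T_{S(K)}f(X_*)|\le\E[\bar L(X)|f(X)|]\le\{2e^{\tr}\,\E f(X)^2\}^{1/2}.
\]
Moreover, \eqref{eq:tilt} gives $\E\|X'-X_*\|^2\le2\sum_i\lambda_i/(1+e^k\lambda_i)$, which tends to zero as $k\to\infty$. Since $\min S(K)\ge\sqrt K$, it follows that $\mathcal T_{S(K)}f\to f$ in $L^1$ for bounded Lipschitz $f$. Such functions are dense in $L^2$. Therefore $\mathcal T_{S(K)}\eta\to\eta$ in $L^1$ for every $\eta$, as $K\to\infty$ through good values.

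In case (i), put $j:=N_K$. Then $2K>\Lambda_jj/\log j$, so $j/\log j=o(K)$, and hence $N_K=o(K\log K)$. Thus all large $K$ are good, and $|S(K)|/K\to1$ by \eqref{eq:SK}. It remains to note that $|\mathcal T_{[K]}\eta-\mathcal T_{S(K)}\eta|\le1-|S(K)|/K$.

In case (ii), take a large $j$ with $\Lambda_j>3$ and put $K:=\lfloor3j/(2\log j)\rfloor$. Then $\lambda_j<e^{-2K}$, so $N_K<j\le K\log K$. Hence there are infinitely many good $K$. For large $n$, take $S_n:=S(K)$ with the largest good $K\le K_n$.

Step 1 now gives the asserted convergence in both cases. Consistency follows because the excess error of the plug-in classifier is at most $2\E|\hat\eta_{n,S_n}(X_*)-\eta(X_*)|$. \qed

\subsection{Proof of Corollary~\ref{coro:threshold}}\label{app:threshold}

Existence is Theorem~\ref{theo:upper}(ii). For nonexistence, let $c$ be the constant of Theorem~\ref{theo:infinite} for normal scores and $\eps=1/5$. Put $c_0:=(c\log2)/2$, and suppose that $\limsup_j\Lambda_j<c_0$.

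The sequence $\omega_j:=\log(\lambda_j/\lambda_{j+1})$ is eventually nonincreasing. So for large $j$,
\[
\omega_j\le\frac{1+o(1)}{j}\log\frac1{\lambda_{j+1}}\le\frac{c_0}{\log j}.
\]
Let $j_k:=\#\{j:\lambda_j>2^{-k}\}$. Since $\log(1/\lambda_k)=o(k)$, we have $j_k\ge k$ for large $k$. Also $\lambda_{j_k}>2^{-k}$ and $\lambda_{j_k+d_k+1}\le2^{-k-1}$. Therefore
\[
\log2\le(d_k+1)\,\omega_{j_k}\le\frac{(d_k+1)c_0}{\log k}.
\]
This gives $e^{-cd_k}\le e^ck^{-2}$ for large $k$. Thus \eqref{eq:series} holds, and Theorem~\ref{theo:infinite} applies. \qed

\begin{thebibliography}{99}
\bibitem[Cao et~al.(2021)]{cao} R.~Cao, A.~Okuno, K.~Nakagawa and H.~Shimodaira. Improving nonparametric classification via local radial regression with an application to stock prediction. arXiv:2112.13951, 2021.
\bibitem[Cattaneo et~al.(2025)]{cattaneo} M.~D.~Cattaneo, R.~Titiunik and R.~R.~Yu. Estimation and inference in boundary discontinuity designs: distance-based methods. Preprint, 2025.
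\bibitem[C\'erou and Guyader(2006)]{cerou} F.~C\'erou and A.~Guyader. Nearest neighbor classification in infinite dimension. \emph{ESAIM Probab. Stat.}, 10, 2006.
\bibitem[Collins et~al.(2020)]{collins} B.~Collins, S.~Kumari and V.~G.~Pestov. Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. \emph{ESAIM Probab. Stat.}, 24, 2020.
\bibitem[Davies(1971)]{davies} R.~O.~Davies. Measures not approximable or not specifiable by means of balls. \emph{Mathematika}, 18, 1971.
\bibitem[Gy\"orfi et~al.(2026)]{gyorfi} L.~Gy\"orfi, V.~G.~Pestov, H.~Walk and R.~Weiss. On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896, 2026.
\bibitem[Gy\"orfi and Weiss(2021)]{gyorfiweiss} L.~Gy\"orfi and R.~Weiss. Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. \emph{J. Mach. Learn. Res.}, 22, 2021.
\bibitem[Hanneke et~al.(2021)]{hanneke} S.~Hanneke, A.~Kontorovich, S.~Sabato and R.~Weiss. Universal Bayes consistency in metric spaces. \emph{Ann. Statist.}, 49, 2021.
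\bibitem[Kahane(1985)]{kahane} J.-P.~Kahane. \emph{Some Random Series of Functions}. Cambridge University Press, second edition, 1985.
\bibitem[Okuno and Shimodaira(2020)]{okuno} A.~Okuno and H.~Shimodaira. Extrapolation towards imaginary 0-nearest neighbour and its improved convergence rate. \emph{Advances in Neural Information Processing Systems}, 33, 2020.
\bibitem[Pestov(2025)]{pestov} V.~G.~Pestov. Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. III. arXiv:2512.17058, 2025.
\bibitem[Preiss(1981)]{preiss81} D.~Preiss. Gaussian measures and the density theorem. \emph{Comment. Math. Univ. Carolin.}, 22:181--193, 1981.
\bibitem[Preiss et~al.(2021)]{prt} D.~Preiss, E.~Riss and J.~Ti\v{s}er. A set of positive Gaussian measure with uniformly zero density everywhere. \emph{J. Eur. Math. Soc.}, 23:2439--2466, 2021.
\bibitem[Preiss and Ti\v{s}er(1991)]{pt} D.~Preiss and J.~Ti\v{s}er. Measures in Banach spaces are determined by their values on balls. \emph{Mathematika}, 38, 1991.
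\bibitem[Radovanovi\'c et~al.(2010)]{radovanovic} M.~Radovanovi\'c, A.~Nanopoulos and M.~Ivanovi\'c. Hubs in space: popular nearest neighbors in high-dimensional data. \emph{J. Mach. Learn. Res.}, 11, 2010.
\bibitem[Samworth(2012)]{samworth} R.~J.~Samworth. Optimal weighted nearest neighbour classifiers. \emph{Ann. Statist.}, 40, 2012.
\bibitem[Stein(1981)]{stein} C.~M.~Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 9, 1981.
\bibitem[Stone(1977)]{stone} C.~J.~Stone. Consistent nonparametric regression. \emph{Ann. Statist.}, 5, 1977.
\bibitem[Tsybakov(2009)]{tsybakov} A.~B.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[von Neumann(1956)]{vonneumann} J.~von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In \emph{Automata Studies}. Princeton University Press, 1956.
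\bibitem[Wang et~al.(2026)]{wang} Z.~Wang, J.~Yu, F.~Zhang, X.~Zhang and S.~Zhao. The Lebesgue differentiation theorem in infinite dimensions. arXiv:2612.15441, 2026.
\end{thebibliography}

\end{document}
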